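\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{times}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent\textbf{Proof}\ }{\hfill$\Box$\par\medskip}

\newcommand{\aspicplus}{\textsc{aspic}$^{+}$}
\newcommand{\aspicplust}{ASPIC$^{+}$}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\rules}{\mathcal{R}}
\newcommand{\cand}{\mathcal{B}}
\newcommand{\Cn}{\mathtt{Cn}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\vsim}{\mathrel{|\kern-.4em\sim}}
\newcommand{\vsimarg}{\vsim_{a}}
\newcommand{\vsimj}{\vsim_{j}}

\begin{document}
\title{On the cost of contraposition in argumentation-based reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask what it costs to make argument construction in \aspicplus\ satisfy contraposition, the one axiom that Li, Oren and Parsons found it to lack. We consider finite systems over literals. We allow any conservative extension, with any new atoms and rules, provided that contraposition holds for every knowledge base over the extended language. We construct systems of size $n$, consisting only of strict rules between atoms and their transpositions, for which every such extension with $d$ non-Horn rules has size $2^{\Omega((n/(d+1))^{1/8})}$. A Horn extension of these systems therefore has size $2^{n^{\Omega(1)}}$. An extension of polynomial size needs $\Omega(n/\log^8 n)$ non-Horn rules, which is optimal up to the polylogarithmic factor. We then show that the same trade-off holds for propagation complete encodings of Horn formulae, with arbitrary auxiliary variables.
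\end{abstract}

\section{Introduction}
\label{sec:intro}

Li, Oren and Parsons \cite{li} tested \aspicplus\ \cite{modgil} against eight of the axioms of Kraus, Lehmann and Magidor \cite{klm}. When ``$\beta$ follows from $\alpha$'' means that an argument for $\beta$ can be built once $\alpha$ is added to the knowledge base, seven of the axioms hold. The exception is contraposition (CP). It fails even when all rules are strict and closed under transposition, the condition used in \cite{caminada} to secure the rationality postulates. Li \emph{et al.} conclude that further rules have to be supplied if the strict part of \aspicplus\ is to be monotonic in the sense of \cite{klm}.

In this paper we ask how many rules have to be supplied, and of what kind. The counter-example in \cite{li} uses only rules between atoms and their transpositions, so one might hope to repair such systems with a modest number of similar rules, perhaps using new atoms. We show that this cannot be done. We call an extension a \emph{repair} if it is conservative and satisfies CP for every knowledge base over its own language. Our main result, Proposition~\ref{prop:main}, gives explicit systems of this simple form, of size $n$, such that every repair of size $N$ with $d$ non-Horn rules satisfies
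\[
(d+1)\log^8 N=\Omega(n).
\]
A repair of polynomial size must thus contain almost linearly many rules that express disjunctions, although the original system contains none. Linearly many are enough.

The reason is that, with Horn rules, an argument from $\ol{\beta}$ to $\ol{\alpha}$ is essentially a single chain, however much the argument from $\alpha$ to $\beta$ branches. Two agents who disagree about a conclusion can search such a chain by bisection. We show that a small repair lets them trace their disagreement to a premise with very little communication, provided that they disagree on at most two premises. For our systems this is impossible.

\section{\aspicplust\ Argumentation Systems}
\label{sec:aspic}

We need only the part of \aspicplus\ that builds arguments, and so we omit rule names and preferences. As in \cite{li}, negation is symmetric. Logarithms are to base $2$.

\begin{definition}
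An \emph{argumentation system} is a pair $AS=\langle\lang,\rules\rangle$ where:
\begin{itemize}
\item $\lang$ is a finite set of \emph{literals}, consisting of atoms $p$ and their negations $\ol{p}$, with $\ol{\ol{p}}=p$.
\item $\rules$ is a set of strict or defeasible rules, each having a possibly empty set of premises $\{\phi_1,\ldots,\phi_h\}\subseteq\lang$ and a conclusion $\phi\in\lang$. A strict rule is written $\phi_1,\ldots,\phi_h\to\phi$.
\end{itemize}
The \emph{size} of $AS$ is $|\lang|+|\rules|$.
\end{definition}

A \emph{theory} is a system together with a \emph{knowledge base} $K\subseteq\lang$, whose members are axioms or ordinary premises. Every member of $K$ is an argument for itself, and applying a rule to arguments for its premises gives an argument for its conclusion. We write $\Cn(K)$ for the set of conclusions of all these arguments. This is the least superset of $K$ that is closed under the rules, whether strict or defeasible. We abbreviate $K\cup\{\alpha\}$ to $K+\alpha$.

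\begin{definition}
A set $C\subseteq\lang$ is \emph{closed} if $\Cn(C)=C$, and \emph{consistent} if it contains no pair $\phi,\ol{\phi}$. A \emph{model} is a closed set that contains exactly one literal of every such pair.
\end{definition}

Models are thus the truth assignments that satisfy every rule, read as a material implication.

\begin{definition}
The \emph{clause} of a rule with premises $\phi_1,\ldots,\phi_h$ and conclusion $\phi$ is the set $\{\ol{\phi_1},\ldots,\ol{\phi_h},\phi\}$. The rule is \emph{Horn} if its clause contains at most one atom. A \emph{transposition} of a strict rule replaces a premise $\phi_i$ by $\ol{\phi}$ and the conclusion by $\ol{\phi_i}$. A system is \emph{definite} if its rules are the closure under transposition of a set of strict rules whose premises and conclusions are atoms.
\end{definition}

Transposition does not change the clause of a rule, so all rules of a definite system are Horn.

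\section{Contraposition and \aspicplust}
\label{sec:cp}

Relative to a theory with knowledge base $K$, we write $\alpha\vsimarg\beta$ if $\beta\in\Cn(K+\alpha)$. This is how argument construction is read in the counter-example to CP in \cite[Prop.~3]{li}. Axiom CP says that $\alpha\vsimarg\beta$ implies $\ol{\beta}\vsimarg\ol{\alpha}$. We want the rules to guarantee this whatever the knowledge base is.

\begin{definition}
\label{def:cp}
A system is \emph{contrapositive} if, for all $K\subseteq\lang$ and $\alpha,\beta\in\lang$ with $\beta\notin\Cn(K)$,
\[
\beta\in\Cn(K+\alpha)\quad\text{implies}\quad\ol{\alpha}\in\Cn(K+\ol{\beta}).
\]
It is \emph{fully contrapositive} if this also holds when $\beta\in\Cn(K)$.
\end{definition}

The second notion is the closure under contraposition of \cite{modgil}. The first is weaker, and does not force a contradiction to entail everything. Our lower bounds need only the first.

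Transposition falls short of CP when an argument uses $\alpha$ more than once. In the definite system generated by $a\to p$, $a\to q$ and $p,q\to b$, with $K=\emptyset$, we have $a\vsimarg b$, but no rule applies to $\ol{b}$ alone. The next two results show how much CP adds.

\begin{proposition}
\label{prop:reductio}
In a contrapositive system, let $C$ be closed and consistent, and let $\alpha$ belong to some model. If $\ol{\alpha}\notin C$, then $\Cn(C+\alpha)$ is consistent.
\end{proposition}
\begin{proof}
Suppose that $\gamma,\ol{\gamma}\in\Cn(C+\alpha)$. As $C$ is consistent, we may assume that $\gamma\notin C$. Contraposition gives $\ol{\alpha}\in\Cn(C+\ol{\gamma})\subseteq\Cn(C+\alpha)$.

Take a minimal $K\subseteq C$ with $\ol{\alpha}\in\Cn(K+\alpha)$. It is not empty, because $\alpha$ belongs to a model. Choose $\delta\in K$ and let $K_0=K\setminus\{\delta\}$. The literal $\ol{\alpha}$ is not in $\Cn(K_0+\alpha)$, but follows once $\delta$ is added. Contraposition over the knowledge base $K_0+\alpha$ therefore gives $\ol{\delta}\in\Cn(K_0+\alpha)$. We also have $\ol{\delta}\notin\Cn(K_0)$, since $C$ is consistent. Contraposition over $K_0$ now gives $\ol{\alpha}\in\Cn(K_0+\delta)\subseteq C$, a contradiction.
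\end{proof}

\begin{proposition}
\label{prop:complete}
In a contrapositive system, let $\Cn(K)$ be consistent. If $\beta$ belongs to every model that contains $K$, but not to every model, then $\beta\in\Cn(K)$.
\end{proposition}
\begin{proof}
By hypothesis there is a model, and one that contains $\ol{\beta}$. Every closed consistent set $C$ extends to a model. Indeed, if $C$ contains neither literal of some pair, then one of the two belongs to a model, and Proposition~\ref{prop:reductio} lets us add it and continue. If $\beta\notin\Cn(K)$, then $\Cn(K+\ol{\beta})$ is consistent by the same proposition. It extends to a model that contains $K$ and omits $\beta$, a contradiction.
\end{proof}

CP therefore makes argument construction essentially complete for classical consequence between literals. We now say which ways of obtaining it are allowed.

\begin{definition}
A system $AS'=\langle\lang',\rules'\rangle$ is a \emph{conservative extension} of $AS=\langle\lang,\rules\rangle$ if $\lang\subseteq\lang'$, $\rules\subseteq\rules'$, and every model of $AS$ is contained in a model of $AS'$. A \emph{repair} of $AS$ is a contrapositive conservative extension.
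\end{definition}

Without conservativity we could obtain CP by making every literal derivable. A repair may use any new atoms and rules, and need not be closed under transposition. Note that Definition~\ref{def:cp} is applied to the whole of $\lang'$.

We measure how far a repair departs from Horn rules using the weightings of Boros, Crama and Hammer \cite{boros}.

\begin{definition}
A \emph{weighting} is a map $w:\lang\to\{0,\frac12,1\}$ with $w(\phi)+w(\ol{\phi})=1$ for all $\phi$. A clause is \emph{disjunctive} under $w$ if it contains no pair $\phi,\ol{\phi}$ and the weights of its literals sum to more than $1$. The \emph{disjunctivity} of a system is the least number, over all weightings, of distinct disjunctive clauses among the clauses of its rules.
\end{definition}

The \emph{standard} weighting gives every atom weight $1$. It shows that the disjunctivity is at most the number of non-Horn rules, so a lower bound on the former is also one on the latter. Disjunctivity $0$ means that the non-tautological clauses form a \emph{q-Horn} formula. This covers Horn systems, systems that become Horn when some atoms are exchanged with their negations, and systems of one-premise rules.

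\section{The Size of Repairs in \aspicplust}
\label{sec:size}

We first turn a repair into a communication protocol, and then give a system for which every such protocol is expensive.

\subsection{Locating a Disagreement}
\label{sec:protocol}

Fix a contrapositive system of size $N\geq2$, a weighting $w$, and a set $J$ of literals that meets every disjunctive clause of the system. These are known to two players, Alice and Bob, who have unlimited computing power. We count only the bits they exchange. Naming a literal or a rule costs $O(\log N)$ bits, and announcing which case of a proof applies costs $O(1)$.

\begin{proposition}
\label{prop:descent}
Let Alice hold a closed set $C\supseteq J$, a literal $\lambda$ such that $D=\Cn(C+\lambda)$ is consistent, and a literal $\mu\in D$. Let Bob hold a model $M$ with $\lambda\in M$ and $\mu\notin M$. With $O(\log^2N)$ bits they can find $\nu\in D\setminus M$ such that $\nu\in C$ or $w(\nu)=1$. If $w(\lambda)=0$, then $\nu\in C$.
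\end{proposition}
\begin{proof}
Alice builds $D$ from $C+\lambda$ by adding one new literal at a time. Let $\rho(\phi)$ be the rule that adds $\phi$, and let $\phi_1,\ldots,\phi_h$ be its premises. These and $\phi$ lie in the consistent set $D$, and $\phi$ is new. Hence $\ol{\phi_1},\ldots,\ol{\phi_h},\phi$ are distinct, no two are complementary, and none is in $C$. This clause misses $J$, so it is not disjunctive, and
\[
\sum_{i=1}^h\bigl(1-w(\phi_i)\bigr)\leq1-w(\phi).
\]
It follows that every premise of $\rho(\phi)$ has weight at least $w(\phi)$. If $w(\phi)<1$, at most one premise has weight exactly $w(\phi)$.

If $\mu\in C$ or $w(\mu)=1$, take $\nu=\mu$. Otherwise Alice forms a chain that starts with $\mu_0=\mu$. As long as $\mu_i\notin C+\lambda$ and $\rho(\mu_i)$ has a premise of weight $w(\mu)$, she lets $\mu_{i+1}$ be that premise. Each step goes back in the construction of $D$, so the chain ends at some $\mu_e$ with $e<N$.

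We know that $\mu_0\notin M$. By bisection, using $O(\log N)$ questions about membership of $M$, the players find $i$ such that $\mu_i\notin M$ and either $i=e$ or $\mu_{i+1}\in M$. If $\mu_i\in C$, they are done. Otherwise $\rho(\mu_i)$ is defined, since $\lambda\in M$, and Alice names it. As $M$ is closed, Bob can name a premise $\mu'$ of this rule that is outside $M$. A premise of weight $w(\mu)$ would be $\mu_{i+1}$, which is in $M$. So $w(\mu')>w(\mu)$, and the players start again from $\mu'$. There are three weights, so they search at most two chains.

Finally, let $w(\lambda)=0$. If $D\setminus C$ contained a literal of weight $1$, consider the first one added. Its premises have weight $1$ and so belong to $C$. This contradicts the fact that $C$ is closed. Hence $\nu\in C$.
\end{proof}

Contraposition now lets Alice discard a premise that Bob accepts, while keeping a conclusion that he rejects.

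\begin{proposition}
\label{prop:remove}
Let Alice hold a set $K\supseteq J$, a literal $\alpha$, and a literal $\mu\in\Cn(K+\alpha)$. Let Bob hold a model $M$ with $\alpha\in M$ and $\mu\notin M$. With $O(\log^2N)$ bits they can find a literal in $\Cn(K)\setminus M$.
\end{proposition}
\begin{proof}
Let $C=\Cn(K)$. If $C$ is inconsistent, Alice names a complementary pair in $C$ and Bob chooses the member outside $M$. If $\ol{\alpha}\in C$, they take $\ol{\alpha}$.

Otherwise $\Cn(C+\alpha)$ is consistent by Proposition~\ref{prop:reductio}. Proposition~\ref{prop:descent}, with $\lambda=\alpha$, gives $\nu\in\Cn(C+\alpha)\setminus M$. If $\nu\in C$, they are done. If not, then $w(\ol{\nu})=0$ and $\ol{\nu}\in M$. The set $\Cn(C+\ol{\nu})$ is consistent by Proposition~\ref{prop:reductio}, and by contraposition it contains $\ol{\alpha}$, which is outside $M$. Proposition~\ref{prop:descent}, with $\ol{\nu}$ and $\ol{\alpha}$ in the roles of $\lambda$ and $\mu$, now gives a literal in $C\setminus M$.
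\end{proof}

Discarding all premises one by one would be too expensive. However, the language has at most $N$ literals, and this makes a few well chosen premises enough.

\begin{proposition}
\label{prop:find}
Let Alice hold a set $X$ of at most $q$ literals, where $q\geq2$, and a literal $\mu\in\Cn(X)$. Let Bob hold a model $M\supseteq J$ with $\mu\notin M$ and $|X\setminus M|\leq2$. With $O(\log q\,\log^3N)$ bits they can find a member of $X\setminus M$.
\end{proposition}
\begin{proof}
The set $B^*=X\setminus M$ is not empty, since $M$ is closed. Alice keeps a family $\cand$ of candidates that contains $B^*$. Initially it consists of all subsets of $X$ with one or two members, so $|\cand|\leq q^2$. We describe one round. For each literal $\nu$, let
\[
\cand_\nu=\{B\in\cand \mid \nu\notin\Cn(J\cup(X\setminus B))\},
\]
and call $\nu$ \emph{fragile} if $|\cand_\nu|>|\cand|/2$.

Given any non-empty set of fragile literals, averaging shows that some candidate lies in $\cand_\nu$ for more than half of its members $\nu$. Alice can therefore choose greedily at most $\log N+1$ candidates so that, for every fragile $\nu$, one of them lies in $\cand_\nu$. She sends their union $A$, which has $O(\log N)$ members. If one of these is outside $M$, Bob names it and the protocol ends.

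Otherwise $A\subseteq M$. Starting from $\mu\in\Cn(J\cup X)$, the players apply Proposition~\ref{prop:remove} once for each member of $A$, and obtain
\[
\nu\in\Cn(J\cup(X\setminus A))\setminus M.
\]
None of the chosen candidates lies in $\cand_\nu$, because each is contained in $A$. So $\nu$ is not fragile. On the other hand $B^*\in\cand_\nu$, because $J\cup(X\setminus B^*)\subseteq M$ and $\nu\notin M$. Alice replaces $\cand$ by $\cand_\nu$.

A round costs $O(\log^3N)$ bits. Every round but the last at least halves $\cand$, which never becomes empty. There are thus at most $2\log q+1$ rounds.
\end{proof}

\subsection{A Hard System}
\label{sec:hard}

Let $\ell=2^j$ with $j\geq1$, and let $b=j+2$. We use a graph with layers $0,\ldots,\ell$. Its set $V$ of nodes consists of the pairs $(t,z)$ with $0\leq t\leq\ell$ and $z\in\{0,1\}^b$, so $|V|=4\ell(\ell+1)$. The \emph{root} is $(0,0^b)$, and the nodes of layer $\ell$ are \emph{leaves}. For $t<\ell$ and $u\in\{0,1\}^{b-1}$, the nodes $(t,0u)$ and $(t,1u)$ are \emph{twins}. Both have the \emph{children} $(t+1,u0)$ and $(t+1,u1)$. We write $v^0,v^1$ for the children of $v$.

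\begin{definition}
The \emph{block} $G_\ell$ is the definite system generated by the rules
\[
s(v,i,i_0,i_1),\ p(v^0,i_0),\ p(v^1,i_1)\ \to\ p(v,i)
\]
for all non-leaves $v$ and all $i,i_0,i_1\in\mathbb{Z}_4$. Its atoms are those displayed, and its size is $\Theta(\ell^2)$.
\end{definition}

Given $x,y\in\mathbb{Z}_4^V$, call a node $v$ \emph{marked} if $x_v+y_v\in\{2,3\}$. Call the pair $(x,y)$ \emph{proper} if the root is marked, every marked non-leaf has a marked child, and at most two leaves are marked.

We use one external result. In the \emph{unique disjointness} problem, Alice and Bob hold subsets of $\{1,\ldots,\ell\}$ that have at most one common member, and must decide whether they have one. Every public-coin randomised protocol that errs with probability at most $1/3$ on each such input uses $\Omega(\ell)$ bits \cite{kalyan,razborov}.

The next proof adapts the reduction of G\"o\"os and Pitassi \cite{goos}, and uses their encoding of a bit by two residues modulo $4$. We give it in full because we need the bound for proper pairs, and for only half of Bob's inputs.

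\begin{proposition}
\label{prop:leaf}
Let $S$ contain at least half of $\mathbb{Z}_4^V$. Suppose that Alice holds $x$, Bob holds $y$, and a deterministic protocol of at most $T\geq1$ bits finds a marked leaf whenever $(x,y)$ is proper and $y\in S$. Then $T=\Omega(\ell)$.
\end{proposition}
\begin{proof}
\textbf{[Random paths]} Choose independent uniform bits $\sigma(t,u)$, one for each pair of twins. For a bit $c$, let the successor of $(t,cu)$ be the child obtained by appending $c\oplus\sigma(t,u)$ to $u$. The successor map is a bijection from each layer to the next, so it divides $V$ into disjoint paths from layer $0$ to layer $\ell$.

Let $P=v_0,\ldots,v_\ell$ be the path that starts at the root. For $1\leq t\leq\ell$, let $Q_t$ start at the child of $v_{t-1}$ other than $v_t$, and follow successors to a leaf. It is disjoint from $P$. Call $t$ \emph{good} if there is no layer $i$, with $t\leq i<\ell$, in which the nodes of $P$ and $Q_t$ are twins. If $t<t'$ and $Q_t$ meets $Q_{t'}$, then $Q_t$ contains the predecessor of the first node of $Q_{t'}$. That predecessor is the twin of $v_{t'-1}$, so $t$ is not good. Hence the paths $Q_t$ with $t$ good are pairwise disjoint.

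Each $t$ is good with probability at least $1/2$. To see this, reveal $\sigma$ layer by layer. In layer $t$ the words of $P$ and $Q_t$ differ in their last bit, and this difference moves one place to the left at each step. So they cannot be twins before layer $t+b-1$. For a layer $i\geq t+b-1$ to be the first in which they are twins, each of the preceding $b-1$ steps must start from non-twins and append equal bits. Distinct non-twins use different fresh bits of $\sigma$, so each step does this with conditional probability at most $1/2$. The probability for a given $i$ is thus at most $2^{-(b-1)}=1/(2\ell)$, and there are fewer than $\ell$ choices of $i$.

\textbf{[Reduction]} Let $f,g\in\{0,1\}^\ell$ be the characteristic vectors of an input to unique disjointness. The players choose $\sigma$ with public coins. Without communicating, they set
\[
(x_v,y_v)=
\begin{cases}
(1,1)&\text{if $v$ is on $P$,}\\
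(f_t,g_t)&\text{if $v$ is on $Q_t$ and $t$ is good,}\\
(0,0)&\text{otherwise.}
\end{cases}
\]
The marked set is $P\cup Q_t$ if the input has a common member $t$ and $t$ is good. Otherwise it is $P$. In both cases the pair is proper.

They then randomise each node independently, again with public coins. With probability $1/2$ they replace $(x_v,y_v)$ by $(1-x_v,-y_v)$. This exchanges the sums $0$ and $1$, and the sums $2$ and $3$. Next they add a uniform residue to $x_v$ and subtract it from $y_v$. Given $\sigma$, the result is uniform among the pairs with the same marked set. In particular $y$ is uniform in $\mathbb{Z}_4^V$.

Bob announces whether $y\in S$. If so, they run the protocol, and answer ``intersecting'' if it returns a leaf other than the end of $P$. In all other cases they answer ``disjoint''.

\textbf{[Success]} On disjoint inputs the answer is always right. Suppose that the common member is $t$. Let $\sigma'$ be obtained from $\sigma$ by flipping the bit used at $v_{t-1}$. This leaves $v_0,\ldots,v_{t-1}$ unchanged, and exchanges the rest of $P$ with $Q_t$. So $\sigma\mapsto\sigma'$ is an involution that preserves both the goodness of $t$ and the set $P\cup Q_t$.

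When $t$ is good, $\sigma$ and $\sigma'$ therefore give the same distribution of $(x,y)$. For each resulting pair with $y\in S$, the leaf returned is the end of $P$ under exactly one of $\sigma$ and $\sigma'$. The answer is thus right with probability
\[
\tfrac12\cdot\Pr[t\text{ is good}]\cdot\Pr[y\in S]\ \geq\ \tfrac18.
\]
The players make nine independent trials, and answer ``intersecting'' if any trial does. The error is at most $(7/8)^9<1/3$, so $9(T+1)=\Omega(\ell)$.
\end{proof}

\subsection{Argument Construction}
\label{sec:main}

The protocol of Section~\ref{sec:protocol} needs a fixed set $J$ inside Bob's model. If there are many blocks and few disjunctive clauses, then fixing $J$ leaves Bob's choice on some block almost free.

\begin{proposition}
\label{prop:copies}
There is a constant $c_0>0$ with the following property. Let $AS$ be a union of blocks on disjoint sets of atoms, $m\geq1$ of which are copies of $G_\ell$. If $AS$ has a repair of size $N$ and disjunctivity $d$ with $d\log N\leq m$, then $\log^3N\geq c_0\,\ell/\log\ell$.
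\end{proposition}
\begin{proof}
\textbf{[Models]} For $y\in\mathbb{Z}_4^V$, define a model $M_y$ of $G_\ell$ as follows. The atom $p(v,i)$ is true iff $i+y_v\in\{0,1\}$. The atom $s(v,i,i_0,i_1)$ is false iff $p(v^0,i_0)$ and $p(v^1,i_1)$ are true and $p(v,i)$ is false.

Fix a weighting under which the repair has $d$ disjunctive clauses. For each tuple $(y^1,\ldots,y^m)$, take the model of $AS$ that is $M_{y^r}$ on the $r$th copy of $G_\ell$ and makes all atoms of the other blocks true. Extend it to a model of the repair. This model meets the clause of every rule, so we can choose one of its literals from each disjunctive clause.

\textbf{[Choice of a block]} At most $N^d\leq2^m$ sets of literals can be chosen in this way. Hence one set $J$ is chosen for at least a fraction $2^{-m}$ of the tuples. Let $S_r$ be the set of $r$th coordinates of those tuples. They all lie in $S_1\times\cdots\times S_m$, so some $S=S_r$ contains at least half of $\mathbb{Z}_4^V$. From now on we work in the $r$th copy. For every $y\in S$, the repair has a model containing $M_y\cup J$.

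\textbf{[Protocol]} Let $(x,y)$ be proper, with $y\in S$. Bob takes such a model $M$, and Alice takes
\[
X=\{p(v,x_v)\mid v\text{ a leaf}\}\ \cup\ \{s(v,x_v,x_{v^0},x_{v^1})\mid v\text{ a non-leaf}\}.
\]
By induction from the leaves, $p(v,x_v)\in\Cn(X)$ for every $v$. This atom is outside $M$ exactly when $v$ is marked. Taking $v$ to be the root gives Alice a literal $\mu\in\Cn(X)\setminus M$.

The $s$-atom of $X$ at $v$ is outside $M$ only if $v$ is marked and neither child is, which does not happen. So $X\setminus M$ consists of the atoms of the marked leaves, and has at most two members. Proposition~\ref{prop:find}, with $q=|V|$, finds a marked leaf with $O(\log\ell\,\log^3N)$ bits. By Proposition~\ref{prop:leaf}, this quantity is $\Omega(\ell)$.
\end{proof}

To obtain one system that is hard for all $N$, we combine blocks of different depths.

\begin{definition}
For $k\geq1$, the system $AS_k$ is the union, on disjoint sets of atoms, of $m_j=\lceil4^{k-j}/j^2\rceil$ copies of $G_{2^j}$ for each $j=1,\ldots,k$.
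\end{definition}

This system is definite, and each of its rules has three premises. Its size is $\Theta(4^k)$, since
\[
4^k\ \leq\ \sum_{j=1}^k m_j4^j\ \leq\ \sum_{j=1}^k\bigl(4^k/j^2+4^j\bigr)\ =\ O(4^k).
\]
We can now state the main result.

\begin{proposition}
\label{prop:main}
Let $n$ be the size of $AS_k$. Every repair of $AS_k$ of size $N$ and disjunctivity $d$ satisfies
\[
(d+1)\log^8N=\Omega(n),\qquad\text{that is,}\qquad N\geq2^{\Omega\left((n/(d+1))^{1/8}\right)}.
\]
If $d=0$, and in particular if all rules of the repair are Horn, then $N\geq2^{\Omega(n^{1/6}/\log^{1/3}n)}$. The implied constants are absolute.
\end{proposition}
\begin{proof}
Let $j$ be the least positive integer with $c_0\,2^j/j>\log^3N$. By minimality, $2^j/j=O(\log^3N)$. Since $j^4=O((2^j/j)^{1/3})$, we have
\[
j^24^j=j^4\,(2^j/j)^2=O(\log^7N).
\]
If $j>k$, then $4^k=O(\log^7N)$ and the first claim holds. If $j\leq k$, then Proposition~\ref{prop:copies}, with $\ell=2^j$, forces
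\[
d\log N>m_j\geq\frac{4^k}{j^24^j},
\]
and so $4^k=O(d\log^8N)$.

When $d=0$, we apply Proposition~\ref{prop:copies} to the single copy of $G_{2^k}$. It gives $\log^3N\geq c_0\,2^k/k=\Omega(\sqrt{n}/\log n)$.
\end{proof}

\subsection{Justified Conclusions}
\label{sec:justified}

The second relation of \cite{li}, written $\alpha\vsimj\beta$, asks that $\beta$ be justified once $\alpha$ is added. A theory is \emph{strict} if it has only strict rules and axioms. Such a theory has no attacks, so its justified conclusions are exactly $\Cn(K)$ under the grounded, complete, preferred and stable semantics.

It is usual to admit a set $K$ of axioms only if $\Cn(K)$ is consistent. For definite extensions, the lower bound survives this restriction.

\begin{proposition}
\label{prop:justified}
Let $AS'$ be a definite conservative extension of $AS_k$, and let $n$ be the size of $AS_k$. Suppose that, in the strict theories over $AS'$, $\alpha\vsimj\beta$ implies $\ol{\beta}\vsimj\ol{\alpha}$ whenever $\Cn(K+\alpha)$ and $\Cn(K+\ol{\beta})$ are both consistent. Then $AS'$ has size at least $2^{\Omega(n^{1/6}/\log^{1/3}n)}$.
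\end{proposition}
\begin{proof}
We follow the proof of the case $d=0$ of Proposition~\ref{prop:main}, with the standard weighting and $J=\emptyset$. That proof uses contraposition only inside Proposition~\ref{prop:remove}, and applies that proposition only when $K+\alpha$ is a set of atoms.

In a definite system, every rule with a negative conclusion has a negative premise. The closure of a set of atoms is therefore a set of atoms, and making exactly those atoms true gives a model. So $\Cn(K+\alpha)$ is consistent, and $\Cn(K+\ol{\nu})$ is consistent for every atom $\nu\notin\Cn(K)$. These facts replace the two appeals to Proposition~\ref{prop:reductio}. They also show that the one remaining use of contraposition, from $\nu\in\Cn(K+\alpha)$ to $\ol{\alpha}\in\Cn(K+\ol{\nu})$, is covered by the hypothesis.
\end{proof}

\subsection{Discussion}
\label{sec:discussion}

How much of Proposition~\ref{prop:main} could be improved? The following construction shows that, for repairs of polynomial size, only the polylogarithmic factor could be. We include it as a yardstick for the lower bound and claim no novelty for it. Its device, a new atom for each binary clause, is also used in \cite{kucera}.

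\begin{proposition}
\label{prop:upper}
Every definite system of size $n$ has a fully contrapositive repair of size $O(n^3)$ and disjunctivity at most $n+2$. Its rules are strict and closed under transposition.
\end{proposition}
\begin{proof}
Let $W$ consist of the old atoms and two symbols $\top,\bot$. Take an atom $[p,q]$ for all $p,q\in W$, identifying $[\top,q]$ with $q$ when $q$ is an old atom. Write $F$ for $[\top,\bot]$. Close the following rules under transposition, where $p,q,r$ range over $W$:
\begin{enumerate}
\item $\to[p,p]$, \ $\to[p,\top]$, \ $\to[\bot,p]$ \ and \ $\to\ol{F}$;
\item $[p,q],[q,r]\to[p,r]$;
\item $[p,q_1],\ldots,[p,q_h]\to[p,q]$, for each old rule $q_1,\ldots,q_h\to q$ between atoms;
\item $\ol{[\top,p]}\to[p,\bot]$;
\item $F\to\lambda$, for each literal $\lambda$.
\end{enumerate}
The old rules arise from (3) with $p=\top$. The size is $O(n^3)$, and the only non-Horn clauses are those of (4).

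Let $U\subseteq W$ contain $\top$, omit $\bot$, and be closed under the old rules between atoms. Making $[p,q]$ true iff $p\notin U$ or $q\in U$ gives a model $M(U)$. Hence the extension is conservative. We show that every closed set $C$ is the intersection of the models containing it. Full contraposition then follows as in classical logic.

If $F\in C$, then $C$ is the whole language by (5), and no model contains it. So let $F\notin C$. For each $p$ with $[p,\bot]\notin C$, put $U_p=\{q\mid[p,q]\in C\}$. In particular, $U_\top$ is defined. By (1)--(3), $U_p$ is a set of the kind just described, and it contains $p$ and $U_\top$.

We claim that $C\subseteq M(U_p)$. For atoms this follows from (2). If $\ol{[q,r]}\in C$, then (1) and transpositions of (2) put $\ol{[q,\bot]}$ and $\ol{[\top,r]}$ in $C$. By (4) and its transposition, $[\top,q]$ and $[r,\bot]$ are in $C$. So $q\in U_p$ and $r\notin U_p$, as required.

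It remains to exclude each literal outside $C$ from one of these models. If $[p,q]\notin C$, then $[p,\bot]\notin C$ by (1) and (2), and $M(U_p)$ omits $[p,q]$. Now let $\ol{[p,q]}\notin C$. The atoms $[\top,p]$ and $[q,\bot]$ are not both in $C$, since transpositions of (2) would lead from $\ol{F}$ to $\ol{[\top,q]}$ and then to $\ol{[p,q]}$. If $[\top,p]\notin C$, then $M(U_\top)$ contains $[p,q]$. If $[q,\bot]\notin C$, then $M(U_q)$ does.
\end{proof}

\begin{table}[t]
\centering
\caption{Repairs of the definite system $AS_k$ of size $n$. Here $N$ is the size of the repair, $d$ is its disjunctivity, and $0<\varepsilon<1$ is fixed.}
\label{tab:summary}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Repairs & Bound & Proposition\\
\hline
All with $d=0$ & $N\geq2^{\Omega(n^{1/6}/\log^{1/3}n)}$ & \ref{prop:main}\\
All with $d\leq n^{1-\varepsilon}$ & $N\geq2^{\Omega(n^{\varepsilon/8})}$ & \ref{prop:main}\\
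All of polynomial size & $d=\Omega(n/\log^8n)$ & \ref{prop:main}\\
One of size $O(n^3)$ & $d\leq n+2$ & \ref{prop:upper}
\end{tabular}
\end{table}

Table~\ref{tab:summary} collects the bounds. The only non-Horn rules in the construction say that an atom either holds or implies absurdity. These instances of the excluded middle might look like a convenience of the proof. Proposition~\ref{prop:main} shows that, for $AS_k$, every repair of polynomial size needs nearly as many disjunctions, whatever its new atoms mean.

\section{Rule Schemes and Encodings}
\label{sec:further}

We finish with two consequences of the lower bound.

\subsection{Rule schemes}

Strict rules are often given as schemes with variables. One might hope to obtain CP by adding a few more schemes, with new predicates of any arity.

\begin{proposition}
Consider the scheme $s(x,y,z),p(y),p(z)\to p(x)$ with its transpositions. There is no finite set of function-free Horn schemes whose grounding over every finite set of constants is a repair of the grounding of this scheme.
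\end{proposition}
\begin{proof}
Take as constants the pairs $(v,i)$ from all blocks of $AS_k$, and identify $s(v,i,i_0,i_1)$ with $s((v,i),(v^0,i_0),(v^1,i_1))$. The grounding of the scheme is a conservative extension of $AS_k$, because the remaining $s$-atoms can be made false. Every repair of the grounding is therefore a repair of $AS_k$. A fixed finite set of function-free Horn schemes has Horn groundings of size polynomial in the number of constants. For large $k$ this contradicts Proposition~\ref{prop:main}.
\end{proof}

\subsection{Propagation completeness}

A CNF formula $\psi$ is an \emph{encoding} of $\varphi$ if the models of $\varphi$ are exactly the restrictions of the models of $\psi$ to the variables of $\varphi$. It is \emph{propagation complete} \cite{bordeaux,kucera} if, from every partial assignment to its variables, auxiliary ones included, unit propagation derives either a contradiction or every entailed literal. Let $\varphi_k$ be the definite Horn formula formed by the clauses of $AS_k$. Its length is $\Theta(n)$, where $n$ is the size of $AS_k$.

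\begin{proposition}
\label{prop:pc}
Let $\psi$ be a propagation complete encoding of $\varphi_k$, with $N$ variables and clauses in total. If $\psi$ becomes q-Horn when $d$ clauses are deleted, then $(d+1)\log^8N=\Omega(n)$. If $\psi$ is itself q-Horn, and in particular if it is Horn, then $N\geq2^{\Omega(n^{1/6}/\log^{1/3}n)}$.
\end{proposition}
\begin{proof}
For each clause of $\psi$ and each literal in it, take the rule that derives this literal from the negations of the others. Add the rules $\lambda,\ol{\lambda}\to\mu$ for all literals $\lambda,\mu$, whose clauses are never disjunctive. By propagation completeness, $\Cn(K)$ is the intersection of the models of $\psi$ that contain $K$. So this system is fully contrapositive. It has size $O(N^2)$ and disjunctivity at most $d$, and every model of $AS_k$ extends to one of its models.

The system need not contain the rules of $AS_k$. However, those rules hold in all models of $\psi$, so every set $\Cn(K)$ is closed under them. This is the only use that the proof of Proposition~\ref{prop:copies} makes of the inclusion $\rules\subseteq\rules'$. The bounds of Proposition~\ref{prop:main} therefore apply.
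\end{proof}

\section{Related Work}
\label{sec:related}

Transposition and contraposition appear in \cite{modgil} as alternative conditions for the rationality postulates of \cite{caminada}. Li \emph{et al.} \cite{li} show that the first does not give axiom CP, and this is our starting point. Borg and Stra{\ss}er \cite{borg} use contraposition as a hypothesis in results on cumulativity, and \v{C}yras and Toni \cite{cyras} weaken it for assumption-based argumentation with preferences. The emphasis in this work is on what contraposition implies, whereas we measure the rules needed to obtain it.

The closest earlier bounds come from knowledge compilation, to which Proposition~\ref{prop:complete} connects CP. Babka \emph{et al.} \cite{babka} study the complexity of recognising and producing propagation complete formulae. Ku\v{c}era and Savick\'y \cite[Theorem~3.3]{kucera} give Horn formulae of size $O(n)$ whose equivalent propagation complete formulae all have size $2^{\Omega(n)}$. Their bound has the better exponent, but it forbids auxiliary variables, and their examples have encodings of linear size once these are allowed. Bessiere \emph{et al.} \cite{bessiere} do allow auxiliary variables, and obtain lower bounds from the size of monotone circuits. That measure cannot give a superpolynomial bound for Horn formulae, whose consequences have monotone circuits of polynomial size. We know of no earlier superpolynomial lower bound for Horn propagation complete encodings of Horn formulae with auxiliary variables, and of no earlier trade-off with the number of non-Horn clauses.

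Our proof draws on communication complexity. Finding a premise that Bob rejects is a game of the kind introduced by Karchmer and Wigderson \cite{karchmer}, and our blocks are instances of the generation problem studied by Raz and McKenzie \cite{raz}. Proposition~\ref{prop:leaf} is a variant of the bounds for pebbling problems due to Huynh and Nordstr\"om \cite{huynh} and G\"o\"os and Pitassi \cite{goos}. Halving a family of candidates is a standard idea in learning theory \cite{littlestone}. The new steps are the conversion of contraposition into a protocol in Section~\ref{sec:protocol}, and its use on many blocks to count disjunctive clauses.

\section{Conclusions}
\label{sec:conclusions}

We have asked how far the analysis of \cite{li} can be improved by adding rules until argument construction satisfies CP. For conservative extensions in which CP holds for every knowledge base, the cost is high even when the original rules only link atoms. On our examples, Horn extensions have size $2^{n^{\Omega(1)}}$, and extensions of polynomial size need a number of non-Horn rules that is linear up to a polylogarithmic factor.

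Our bounds rely on CP holding for the new atoms as well as the old. They do not address the weaker demands that it hold for one fixed knowledge base, or for the old language alone. We also do not know the best exponent for Horn repairs, or whether $\Omega(n)$ disjunctive clauses can be necessary at polynomial size. Finally, an extension that uses attacks on defeasible rules to obtain CP for justified conclusions is not covered by Proposition~\ref{prop:justified}, and its cost remains open.

\end{document}
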